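# Multipliers of sequential inertial linear ADMM: the dimension of the exceptional right-hand sides and a generic error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms SPLI-ADMM and SCLI-ADMM of Xue, Yang, Ma and Dang are stopped by a test that sees only the change in the multiplier. We ask whether the multipliers behave better than the primal iterates. We consider bounded runs under those authors' parameter conditions, with a surjective last constraint matrix and definable (for example, semialgebraic) nonsmooth terms. Let there be $m$ constraints, a feasible set of dimension $d\ge5$, and a mixed term of class $C^r$, $r>2$. Without any Kurdyka–Łojasiewicz assumption, the supremum over such problems of the Hausdorff dimension of the right-hand sides admitting nonconvergent multipliers is exactly
$$\min\{m,\ m-1+(d-1)/r\}.$$
This set is null if $r>d-1$. If $r<d-1$ it can have positive measure, even for runs started at the origin. If the mixed term is also definable, then in every dimension and for generic right-hand sides the multiplier errors are summable, whatever the Kurdyka–Łojasiewicz exponent.

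**Keywords:** Linear ADMM; Lagrange multipliers; Morse–Sard theorem; Hausdorff dimension; Error bound

## 1 Introduction

We study the nonconvex multiblock problem
$$\min_{x,y}\ f(x)+g(x,y)\quad\text{s.t.}\quad Ax+By=b,\tag{1.1}$$
where $x=(x_1,\dots,x_n)$, $f(x)=\sum_i f_i(x_i)$, $Ax=\sum_iA_ix_i$, $y\in\mathbb R^q$ and $b\in\mathbb R^m$. The $f_i$ may be nonsmooth, and the mixed term $g$ has a Lipschitz gradient. The augmented Lagrangian is
$$L_\beta(x,y,\lambda)=f(x)+g(x,y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$

Convergence of the whole sequence in nonconvex ADMM is usually derived from the Kurdyka–Łojasiewicz (KŁ) property. Li and Pong [2] and Wang et al. [3] proved theorems of this kind, and Xue et al. [1] treated two inertial linearized methods for (1.1). Boţ and Nguyen [4] and Yashtini [5] obtained rates from the KŁ exponent $\vartheta$. For $\vartheta\in(\frac12,1)$, the resulting bound is $O(k^{-(1-\vartheta)/(2\vartheta-1)})$ for primal and dual iterates alike, and it degenerates as $\vartheta\to1$. Without the KŁ property, even a $C^\infty$ gradient flow may fail to converge; see Absil et al. [6].

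Degeneracy can be removed by perturbing the data. Spingarn and Rockafellar [7] and Drusvyatskiy et al. [8] did so by perturbing both the objective and the constraints. Bolte et al. [9] perturbed only the constraints and obtained generic constraint qualifications. Changing $b$ alone does not remove degeneracy from (1.1). For instance, if $f=0$, $g=\phi(x-y)$ and the constraint is $y=b$, it merely translates the arbitrary function $\phi$.

The algorithms in [1] monitor only the constraint residual, which is a multiple of $\lambda^{k+1}-\lambda^k$. It is therefore natural to ask what the multipliers do on their own. Since they follow $\nabla_yg(x,y)$, they might inherit every defect of the primal sequence. We show that this happens for few $b$. For bounded runs under Assumption A below, with $d\ge1$ the dimension of the feasible set, the results are as follows.

(I) If $g\in C^r$, $r>2$, the right-hand sides admitting nonconvergent multipliers have dimension at most $m-1+\max\{d-1,\,2(d+1-r)\}/r$ (Theorem 3.1).

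(II) For $d\ge5$ this bound, capped at $m$, is optimal (Theorem 4.1 and Corollary 4.1). The critical smoothness is then $d-1$, one derivative below the Morse–Sard threshold on the feasible set.

(III) If $g$ is also definable, then for generic $b$ the multiplier error is at most a constant times the last two primal steps, and $\sum_k\|\lambda^k-\lambda^*\|<\infty$ (Theorem 3.2). The usual KŁ argument gives summability only of the increments.

Section 2 collects the tools. Section 3 proves (I) and (III), Sect. 4 constructs the examples for (II), and Sect. 5 concludes.

## 2 Preliminaries

We write $\partial$ for the limiting subdifferential, $\dim$ for Hausdorff dimension, and $\mathcal H^\alpha$ for Hausdorff measure, read as counting measure if $\alpha\le0$. A function is $C^r$ if its derivatives of order $\lfloor r\rfloor$ are continuous and locally Hölder with exponent $r-\lfloor r\rfloor$. We put $\operatorname{crit}\phi=\{\nabla\phi=0\}$.

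*Definable* refers to a fixed o-minimal structure on the real field. The $\ell_0$, $\ell_{1/2}$, $\ell_1$ and nuclear-norm penalties are semialgebraic, hence definable. We use definable choice, the monotonicity theorem and smooth cell decomposition [10].

**Lemma 2.1** (see [11]) *A proper lower semicontinuous definable function $f$ has the KŁ property. Moreover, for every integer $k\ge1$, $\operatorname{dom}f$ is a finite disjoint union of definable $C^k$ manifolds $M$ (strata) such that $f|_M$ is $C^k$ and every element of $\partial f(x)$, $x\in M$, agrees on $T_xM$ with the differential of $f|_M$.*

**Lemma 2.2** *Let $\phi$ be a real $C^r$ function on an open subset of $\mathbb R^k$, $r\ge1$.*

(I) (see [12, Theorem 1.1]) *For $\alpha>0$, we have $\mathcal H^{k-r\alpha}(\operatorname{crit}\phi\cap\phi^{-1}(v))=0$ for $\mathcal H^\alpha$-almost every $v$. In particular, $\dim\phi(\operatorname{crit}\phi)\le k/r$.*

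(II) (see [13]) *If $K\subset\operatorname{crit}\phi$ and $\phi(K)$ has positive measure, then $\dim K\ge r$.*

**Lemma 2.3** (see [14, Chaps. 8–10])

(I) *For nonempty compact sets, $\dim(K_1\times K_2)\ge\dim K_1+\dim K_2$.*

(II) (Marstrand) *If $P\subset\mathbb R^2$ is compact, then $\dim\{v-\ell t:(t,v)\in P\}=\min\{1,\dim P\}$ for almost every $\ell$.*

(III) (Marstrand, Mattila) *If $S\subset\mathbb R^m$ is a Suslin set, $\alpha\ge0$ and $\dim S>m-1+\alpha$, then in almost every direction some line meets $S$ in a set of dimension greater than $\alpha$.*

The next fact is standard in stratification theory; compare [15].

**Lemma 2.4** *Let $U\subset\mathbb R^m$ be open and let $\phi:U\times(0,\delta)\to\mathbb R$ be definable and $C^1$. If $\phi(b,t)\to0$ as $t\downarrow0$ for every $b$, then $\nabla_b\phi(b,t)\to0$ for all $b$ outside a meagre set.*

*Proof* By monotonicity, a point where the conclusion fails lies in one of the definable sets
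$$\{b:\ |\partial_{b_i}\phi(b,t)|\ge1/j\text{ for all }t<1/j\}.$$
If such a set contained a ball, the mean value theorem on a segment in the $i$th direction would contradict $\phi\to0$. So these sets have empty interior and, being definable, are nowhere dense. □

## 3 The algorithms and the convergence of their multipliers

### 3.1 The two algorithms

Put $u=(x,y)$, $R_k=Ax^k+By^k-b$ and $\Delta u^k=u^k-u^{k-1}$, and use $\Delta$ likewise for other sequences. Start from any $(x^0,y^0,\lambda^0)$ with $x^{-1}=x^0$, and let $z^k=x^k+\theta_k(x^{k-1}-x^k)$.

**Algorithm 1** (SPLI-ADMM [1]) For $i=1,\dots,n$ in turn, let $x_i^{k+1}$ minimize
$$f_i(x_i)+\langle\nabla_{x_i}g(x^{k+1}_{<i},x^k_{\ge i},y^k),x_i\rangle+\frac\beta2\Big\|A(x^{k+1}_{<i},x_i,x^k_{>i})+By^k-b-\frac{\lambda^k}\beta\Big\|^2+\frac\tau2\|x_i-z_i^k\|^2 .$$
Let $y^{k+1}$ minimize $L_\beta(x^{k+1},y,\lambda^k)+\frac\tau2\|y-y^k\|^2$, and set $\lambda^{k+1}=\lambda^k-\beta R_{k+1}$.

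**Algorithm 2** (SCLI-ADMM [1]) Proceed as in Algorithm 1, but in the $y$-step replace $g(x^{k+1},\cdot)$ by its linearization at $y^k$.

The sign in the multiplier step is the one used in the proofs of [1]. A *run* is an infinite sequence generated by either algorithm.

### 3.2 A descent inequality

**Assumption A** (I) Each $f_i$ is proper, lower semicontinuous, bounded below and definable.

(II) $\nabla g$ is $l_g$-Lipschitz, and $B$ is surjective. We write $\rho_B$ for the least eigenvalue of $BB^{\mathrm T}$.

(III) For some $\theta\in(0,\frac12)$, we have $0\le\theta_k\le\theta$ and
$$\tau>\frac{2+l_g}{1-2\theta},\qquad \beta\rho_B>(l_g^2+\tau^2)\max\Big\{3,\frac6{\tau\theta}\Big\}.\tag{3.1}$$

Let $B^+=B^{\mathrm T}(BB^{\mathrm T})^{-1}$, and let the columns of $N$ be an orthonormal basis of $\ker B$. For $s=(x,y')$ define
$$G(s,b)=g\big(x,B^+(b-Ax)+Ny'\big),\qquad\Phi(s,b)=f(x)+G(s,b),\qquad\Lambda=\nabla_bG .$$
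Problem (1.1) amounts to minimizing $\Phi(\cdot,b)$, and its feasible set has dimension
$$d=\dim\operatorname{dom}f+q-m.$$
Along a run, put
$$s^k=(x^k,N^{\mathrm T}y^k),\qquad\varepsilon_k=\|\Delta u^k\|+\|\Delta u^{k-1}\|,\qquad\hat L_k=L_\beta(u^k,\lambda^k)+\tfrac{\tau\theta}2\|\Delta u^k\|^2 .$$
The following lemma adapts the estimates of [1].

**Lemma 3.1** *Under Assumption A there are $\delta,C>0$ such that, for $k\ge2$,*
$$\hat L_{k+1}+\delta\|\Delta u^{k+1}\|^2\le\hat L_k,\tag{3.2}$$
$$\operatorname{dist}\big(0,\partial L_\beta(u^k,\lambda^k)\big)+\operatorname{dist}\big(0,\partial_s\Phi(s^k,b)\big)+\|\lambda^k-\Lambda(s^k,b)\|+\|R_k\|\le C\varepsilon_k.\tag{3.3}$$
*If the run is bounded, then $\varepsilon_k\to0$, $\hat L_k$ has a finite limit $v$, and every cluster point $(s^*,\lambda^*)$ of $(s^k,\lambda^k)$ satisfies*
$$0\in\partial_s\Phi(s^*,b),\qquad\Phi(s^*,b)=v,\qquad\lambda^*=\Lambda(s^*,b).\tag{3.4}$$
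*In that case also $\Phi(s^k,b)\to v$.*

*Proof* The $y$-step gives
$$B^{\mathrm T}\lambda^{k+1}=\nabla_yg(x^{k+1},\tilde y)+\tau\Delta y^{k+1},\tag{3.5}$$
with $\tilde y=y^{k+1}$ in Algorithm 1 and $\tilde y=y^k$ in Algorithm 2. Subtracting consecutive identities and using (3.1), we get, for $k\ge1$,
$$\frac{\|\Delta\lambda^{k+1}\|^2}\beta\le\frac{3(l_g^2+\tau^2)}{\beta\rho_B}\big(\|\Delta u^{k+1}\|^2+\|\Delta y^k\|^2\big)\le\|\Delta u^{k+1}\|^2+\frac{\tau\theta}2\|\Delta y^k\|^2.\tag{3.6}$$
Compare each subproblem's minimizer with the previous iterate, apply the descent lemma block by block, and use
$$\|x^k-z^k\|^2-\|x^{k+1}-z^k\|^2\le-(1-\theta)\|\Delta x^{k+1}\|^2+\theta\|\Delta x^k\|^2 .$$
This yields
$$L_\beta(u^{k+1},\lambda^k)\le L_\beta(u^k,\lambda^k)-\frac{\tau(1-\theta)-l_g}2\|\Delta u^{k+1}\|^2+\frac{\tau\theta}2\|\Delta x^k\|^2 .$$
The multiplier step adds the left side of (3.6). Hence (3.2) holds with $2\delta=\tau(1-2\theta)-l_g-2$.

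By the optimality conditions of the $x$-steps, (3.5) and (3.6), the three quantities
$$\operatorname{dist}\big(A^{\mathrm T}\lambda^k-\nabla_xg(u^k),\partial f(x^k)\big),\qquad\|\nabla_yg(u^k)-B^{\mathrm T}\lambda^k\|,\qquad\|R_k\|$$
are $O(\varepsilon_k)$. At $(s^k,b+R_k)$ we have $\Lambda=(B^+)^{\mathrm T}\nabla_yg(u^k)$ and $\nabla_sG=(\nabla_xg(u^k)-A^{\mathrm T}\Lambda,\ N^{\mathrm T}\nabla_yg(u^k))$. Since $\nabla G$ is Lipschitz, (3.3) follows.

On a bounded run $\hat L_k$ is bounded below. Thus $\hat L_k\to v$, $\varepsilon_k\to0$, $R_k\to0$ and $\Phi(s^k,b)\to v$. If $x^{k_j}\to x^*$, using $x_i^*$ as a competitor in the $i$th subproblem gives $\limsup_j f_i(x_i^{k_j})\le f_i(x_i^*)$. By lower semicontinuity, $f(x^{k_j})\to f(x^*)$. Passing to the limit in (3.3) proves (3.4). □

*Remark 1* Assumption A(V) of [1] requires a bounded sublevel set of $L_\beta$ in $(u,\lambda)$. This cannot hold, because $L_\beta$ is a nonconstant affine function of $\lambda$ at infeasible $u$. However, all runs are bounded if $\Phi(\cdot,b)$ has bounded sublevel sets. Indeed, the descent lemma, (3.5) and (3.1) give
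$$\Phi(s^k,b)\le L_\beta(u^k,\lambda^k)-\frac\beta4\|R_k\|^2+\frac{\tau+l_g}{\sqrt{\rho_B}}\|\Delta y^k\|\,\|R_k\|\le\hat L_k ,$$
and boundedness follows from (3.2) and (3.3).

### 3.3 Convergence without the Kurdyka–Łojasiewicz property

If the multipliers do not converge, (3.4) produces a continuum of multipliers at a single critical value. The next lemma bounds how often this can occur.

**Lemma 3.2** *Let $\Psi(s,t)$ be $C^r$ on an open subset of $\mathbb R^d\times\mathbb R$, with $d\ge1$ and $r>2$. Let $T$ be the set of $t$ such that, for some $v$,*
$$\{\partial_t\Psi(s,t):\ \nabla_s\Psi(s,t)=0,\ \Psi(s,t)=v\}\tag{3.7}$$
*has nonempty interior. Then*
$$\dim T\le\alpha(d,r):=\frac{\max\{d-1,\ 2(d+1-r)\}}r .$$

*Proof* Put $Z=\{\nabla_s\Psi=0\}$ and $\Psi_c=\Psi+ct^2/2$ for $c=0,1,2$. For $c=0,1$, let $Z_c$ consist of the points of $Z$ at which the Hessian of $\Psi_c$ in some pair of variables $(s_j,t)$ is nonsingular. Let $Z_2=Z\cap\{\nabla_s\partial_t\Psi=0\}$.

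If $\Psi_{s_jt}\ne0$, then $\Psi_{s_js_j}(\Psi_{tt}+c)-\Psi_{s_jt}^2$ cannot vanish for both $c=0$ and $c=1$. Hence $Z=Z_0\cup Z_1\cup Z_2$.

Write each $Z_c$ as a countable union of compact sets $K$. For such a $K$ and a nondegenerate rational interval $I$, consider the compact set
$$P=\{(t,v):\ \forall\ell\in I\ \ \exists s\text{ with }(s,t)\in K,\ \Psi_c(s,t)=v,\ \partial_t\Psi_c(s,t)=\ell\}.$$
By Baire's theorem applied inside (3.7), $T$ is covered by the projections $\operatorname{pr}P$ of these countably many sets to the $t$-axis. It suffices to bound each projection.

*Case $c\in\{0,1\}$.* Fix $\ell\in I$. For every $(t,v)\in P$, the number $v-\ell t$ is a critical value of $F=\Psi_c-\ell t$, as a function of all $d+1$ variables, attained at a point of $Z_c$.

Near such a point, solve $F_{s_j}=F_t=0$ for $(s_j,t)=h(s')$, where $s'$ denotes the other $d-1$ variables and $h\in C^{r-1}$. The function $F(s',h(s'))$ has gradient $(\nabla_{s'}F)(s',h(s'))$, which is $C^{r-1}$. It is therefore $C^r$, and its critical values include those of $F$ near the point. Countably many such neighborhoods suffice, so Lemma 2.2(I) gives
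$$\dim\{v-\ell t:(t,v)\in P\}\le(d-1)/r\qquad\text{for every }\ell\in I .$$
(For $d=1$ the set is countable.) By Lemma 2.3(II),
$$\dim\operatorname{pr}P\le\min\{1,\dim P\}\le(d-1)/r.$$

*Case $c=2$.* Choose disjoint nondegenerate closed intervals $I_1,I_2\subset I$. For $(t,v)\in P$, put
$$K_i=\{s:(s,t)\in K,\ \Psi_2(s,t)=v,\ \partial_t\Psi_2(s,t)\in I_i\}.$$
The $C^{r-1}$ function $\partial_t\Psi_2(\cdot,t)$ is critical on $K_i$ and maps it onto $I_i$. Lemmas 2.2(II) and 2.3(I) give $\dim(K_1\times K_2)\ge2(r-1)$.

By the implicit function theorem, the set
$$\{(s,s',t):\ \Psi(s,t)=\Psi(s',t),\ \partial_t\Psi(s,t)\ne\partial_t\Psi(s',t)\}$$
is a countable union of graphs $t=h_j(s,s')$ of $C^r$ functions of $2d$ variables. It contains $K_1\times K_2\times\{t\}$, and implicit differentiation gives $\nabla h_j=0$ at these points.

Let $\alpha>\max\{0,2(d+1-r)/r\}$, so that $2d-r\alpha<2(r-1)$. Then for each $t\in\operatorname{pr}P$ there is $j$ with
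$$\mathcal H^{2d-r\alpha}\big(\operatorname{crit}h_j\cap h_j^{-1}(t)\big)>0 .$$
Lemma 2.2(I) gives $\mathcal H^\alpha(\operatorname{pr}P)=0$. □

Fix $f,g,A,B,\tau,\beta,\theta$. Let $\mathcal E$ be the set of $b$ for which some bounded run, with any starting point and any $\theta_k\in[0,\theta]$, has nonconvergent multipliers.

**Theorem 3.1** *Let Assumption A hold, $d\ge1$, and $g\in C^r$ with $r>2$. Then*
$$\dim\mathcal E\le m-1+\alpha(d,r).$$
*In particular, $\mathcal E$ is null if also $r>\max\{d-1,\frac23(d+1)\}$, and $\dim\mathcal E\le m-1$ if $g\in C^\infty$.*

*Proof* For a bounded run, the function
$$O(e)=\limsup_k\langle e,\lambda^k\rangle-\liminf_k\langle e,\lambda^k\rangle$$
is continuous on the unit sphere. For $V$ in a countable base of nonempty open subsets of the sphere and an integer $j\ge1$, let $\mathcal E_{V,j}$ be the set of $b$ having a bounded run with $O\ge1/j$ on $V$. These sets cover $\mathcal E$.

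They are Suslin sets. Indeed, the update rules are closed conditions on $(b,(\theta_k,u^k,\lambda^k)_k)$, and the remaining conditions are Borel. By Lemma 2.3(III), it suffices to show that each line $b_0+\mathbb Re$ with $e\in V$ meets $\mathcal E_{V,j}$ in dimension at most $\alpha(d,r)$.

Take $C^{\lceil r\rceil}$ strata $M$ from Lemma 2.1, and cover the manifolds $M\times\mathbb R^{q-m}$ by countably many charts. In each chart, $\Psi(s,t)=\Phi(s,b_0+te)$ is $C^r$. After adding dummy variables, $s$ has $d$ coordinates.

Let $b_0+te\in\mathcal E_{V,j}$. Since $\Delta\lambda^k\to0$, the cluster values of $\langle e,\lambda^k\rangle$ fill a nondegenerate interval. By (3.4) and Lemma 2.1, this interval is covered by the sets (3.7) of the charts, all with the same $v$. These sets are $\sigma$-compact, so one of them has interior by Baire's theorem. Thus $t$ lies in the set $T$ of some chart, and Lemma 3.2 applies. □

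### 3.4 Summable multiplier errors for definable data

The following error bound resembles the strict Thom condition of stratification theory. Its proof uses families of definable curves in the manner of Loi [15]. Critical points need not be isolated, and no growth condition is imposed.

**Lemma 3.3** *Let Assumption A(I)–(II) hold and let $g$ be definable. There is a definable set $\mathcal E_0\subset\mathbb R^m$ of dimension less than $m$ with the following property. If $b\notin\mathcal E_0$ and $0\in\partial_s\Phi(s^*,b)$, then for some $C$,*
$$\|\Lambda(s,b)-\Lambda(s^*,b)\|\le C\operatorname{dist}\big(0,\partial_s\Phi(s,b)\big)\tag{3.8}$$
*whenever $(s,\Phi(s,b))$ is sufficiently close to $(s^*,\Phi(s^*,b))$.*

*Proof* The set $\mathcal E_0$ where the property fails is definable. Suppose it has interior. For $b\in\mathcal E_0$ and $t>0$, definable choice gives a critical point $s^*(b)$, a point $s(b,t)$ and $p(b,t)\in\partial_s\Phi(s(b,t),b)$ such that
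$$\|s-s^*\|+|V|<t,\qquad\|p\|<t\|Q\|,$$
where $V=\Phi(s,b)-\Phi(s^*,b)$ and $Q=\Lambda(s,b)-\Lambda(s^*,b)$.

For fixed $b$, $\|Q\|$ is positive and tends to zero with $t$. It is therefore continuous and strictly increasing for small $t$, and we take it as the new parameter. Then, for each $b$, as $t\downarrow0$,
$$\|Q\|=t,\qquad p=o(t),\qquad s\to s^*,\qquad V\to0 .$$

By cell decomposition, there are an open ball $U$ and $\delta>0$ such that $s^*$ on $U$ and $s$ on $U\times(0,\delta)$ are $C^1$, each with $x$-component in a single stratum. Lemma 2.1 gives
$$\partial_tV=\langle p,\partial_ts\rangle,\qquad\nabla_bV=(D_bs)^{\mathrm T}p+Q.\tag{3.9}$$
Near $t=0$, the curve $s(b,\cdot)$ has bounded monotone coordinates and hence finite length. Integrating the first identity gives $V=o(t)$ for every $b\in U$.

Apply Lemma 2.4 to $V/t$ and to the coordinates of $s-s^*$. At some $b\in U$, we have $\nabla_bV=o(t)$ and $D_bs$ is bounded. The second identity in (3.9) now gives $Q=o(t)$, contradicting $\|Q\|=t$. □

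**Theorem 3.2** *Let Assumption A hold, let $g$ be definable, and let $b\notin\mathcal E_0$. Every bounded run converges, and its limit multiplier $\lambda^*$ satisfies:*

(I) *$\|\lambda^k-\lambda^*\|\le C(\|\Delta u^k\|+\|\Delta u^{k-1}\|)$ for some $C$ and all large $k$;*

(II) *$\sum_k\|\lambda^k-\lambda^*\|<\infty$. In particular, the mean of $\lambda^k,\dots,\lambda^{2k-1}$ is $\lambda^*+o(1/k)$.*

*Proof* We first apply the usual KŁ argument [1, 16]. The function $L_\beta(u,\lambda)+\frac{\tau\theta}2\|u-u'\|^2$ is definable and equals $v$ on the cluster set of $(u^k,\lambda^k,u^{k-1})$.

If $\hat L_k=v$ for some $k\ge2$, all later primal steps vanish. Otherwise the uniformized KŁ inequality [16, Lemma 6], (3.2) and (3.3) give, for large $k$,
$$\|\Delta u^{k+1}\|^2\le C\varepsilon_k(\varphi_k-\varphi_{k+1}),$$
where $\varphi_k=\varphi(\hat L_k-v)$ and $\varphi$ is a concave desingularizing function. Hence
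$$\|\Delta u^{k+1}\|\le\varepsilon_k/4+C(\varphi_k-\varphi_{k+1}).$$
In both cases $\sum_k\varepsilon_k<\infty$, and the run converges by (3.3).

By Lemma 3.1, the bound (3.8) applies to $s^k$ for large $k$. Together with (3.3) and (3.4), it gives
$$\|\lambda^k-\lambda^*\|\le\|\lambda^k-\Lambda(s^k,b)\|+\|\Lambda(s^k,b)-\Lambda(s^*,b)\|\le C\varepsilon_k .$$
This is (I), and summation gives (II). □

*Remark 2* KŁ rate analyses bound the single error $\|\lambda^k-\lambda^*\|$ by the remaining length of the path. By (I), such a length bounds the sum of all remaining errors. There is no primal analogue: if $f=0$, $A=0$, $\theta_k=0$ and $g=x^4$ near $x=0$, then a small $x^0>0$ gives $x^k\asymp k^{-1/2}$ for every $b$. The function $\Phi=s^4+sb$ at $b=0$ shows that Lemma 3.3 needs an exceptional set.

## 4 Examples of nonconvergence

**Theorem 4.1** *Let $d\ge3$, $m\ge1$, $r>2$ and $\epsilon>0$, and let $\theta\in(0,\frac12)$, $\tau$, $\beta$ satisfy (3.1) with $l_g=0$. There are data with these dimensions satisfying Assumption A, with $f$ semialgebraic and $g\in C^r$, and a set $E\subset\mathbb R^m$ such that:*

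(I) *for every $b\in E$ and every choice of $\theta_k\in[0,\theta]$, both algorithms started at the origin generate a bounded run whose multipliers do not converge;*

(II) *$E$ has positive measure if $r<d-1$, and $\dim E>m-1+(d-1)/r-\epsilon$ if $r\ge d-1$.*

We take $n=1$, $A=0$ and $B=I$, so all coupling passes through $g$. Let $x=(\zeta,\xi)\in\mathbb R^2\times\mathbb R^{d-1}$, and let $f$ be the indicator function of $\Gamma\times\mathbb R^{d-1}$, where $\Gamma$ is a circle of length 2.

The variable $\zeta$ will circulate forever and make the multiplier oscillate. Meanwhile $\xi$ will descend a binary tree by reading the digits of $b$, which makes each oscillation cheaper than the last. We first treat $m=1$.

### 4.1 Construction of the mixed term

Fix $\rho\in(0,1)$ and $a\in(0,\frac12]$ with
$$\rho^{d-1}<\tfrac12,\qquad a<\rho^r.\tag{4.1}$$
A small $\eta>0$ and a large integer $J$ will be chosen later. Constants $c,C>0$ do not depend on them.

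Let $e_j$ be the coordinate vector of $\mathbb R^{d-1}$ with index $j$ modulo $d-1$. For a sign sequence $\sigma=(\sigma_j)_{j\ge J}$, put
$$c_j=\sum_{J\le i<j}\sigma_i\rho^ie_i,\qquad S_j=c_j+[-1,1]\rho^je_j,\qquad b_j=\sum_{J\le i<j}\sigma_ia^i,\qquad b(\sigma)=\lim_jb_j .$$
Note that $c_{j+1}\in S_j\cap S_{j+1}$. Define $\kappa$ by $10\kappa=\rho(1-2\rho^{d-1})/(1-\rho^{d-1})$.

**Lemma 4.1** *For all sign sequences $\sigma,\sigma'$:*

(I) *$\operatorname{dist}(S_j(\sigma),S_i(\sigma'))\ge10\kappa\rho^l$ if $\sigma_l\ne\sigma_l'$ and $i,j>l$;*

(II) *$\|c_j(\sigma)-c_i(\sigma')\|\ge10\kappa\rho^j$ if $i>j$;*

(III) *$\operatorname{dist}(S_j(\sigma),S_i(\sigma'))\ge10\kappa\rho^j$ if $i\ge j+2$.*

*Proof* Every point involved has the form $\sum_l\alpha_l\rho^le_l$ with $|\alpha_l|\le1$. The terms after index $l$ contribute at most $\rho^{l+d-1}/(1-\rho^{d-1})$ to its $e_l$-coordinate. For (I), compare this coordinate at the first index where the signs differ. For (II) and (III), part (I) lets us assume that the signs agree before $j$. Then compare the $e_j$- and $e_{j+1}$-coordinates, respectively, noting that $e_{j+1}\ne e_j$ because $d\ge3$. □

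For $X\subset\mathbb R^{d-1}$, mollification gives a smooth cutoff $\chi_j[X]$ that equals 1 within distance $2\kappa\rho^j$ of $X$, vanishes beyond distance $4\kappa\rho^j$, and has $i$th derivatives $O(\rho^{-ij})$. Following the idea of Whitney's example [17], set
$$W=\sum_{j\ge J}a^j\big(\chi_j[X_j^+]-\chi_j[X_j^-]\big),\qquad X_j^\pm=\{c_i(\sigma):i>j,\ \sigma_j=\pm1\}.$$
By Lemma 4.1(I)–(II),
$$W(\xi)=b_j(\sigma)\quad\text{if }\|\xi-c_j(\sigma)\|\le2\kappa\rho^j.\tag{4.2}$$

Write $[t]=\operatorname{dist}(t,\mathbb Z)$. Choose smooth 1-periodic functions $\phi,\nu,\mu$ with values in $[0,1]$ such that:

- $\phi=1$ for $[t]\le\frac1{16}$, and $\phi=0$ for $[t]\ge\frac18$;
- $\nu=0$ for $[t]\le\frac18$, and $\nu=1$ for $[t]\ge\frac14$;
- $\mu=0$ for $[t]\le\frac14$, and $\mu(\frac12)=1$.

Choose also a smooth $\psi$ supported in $[-\frac34,\frac34]$ with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. Put
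$$D(t)=a^t\nu(t)+a^{2t},\qquad h(t)=\int_t^\infty D,$$
$$G_j(t,\xi,y)=\psi(t-j)\sum_{\sigma_J,\dots,\sigma_{j-1}}\chi_j[S_j](\xi)\Big(h(t)-\phi(t)a^j\rho^j(y-b_j)\big(w-\tfrac{w^3}3\big)\Big),$$
where $w=\rho^{-j}\langle\xi-c_j,e_j\rangle$ in each summand. The summands have disjoint supports by Lemma 4.1(I).

Let $\zeta(t)$ parametrize $\Gamma$ by arc length. Place $\Gamma$ so that $\zeta(t_0)=0$ for $t_0=J-\frac14$, and define
$$g(\zeta(t),\xi,y)=\eta\mu(t)\big(y-W(\xi)\big)+\sum_{j\ge J}\sum_{i\in\mathbb Z}G_j(t+2i,\xi,y).\tag{4.3}$$
Extend $g$ constantly along the normals of $\Gamma$. Then multiply it by fixed smooth cutoffs in $\zeta$ and $y$ that equal 1 near $\Gamma$ and on $[-1,1]$, respectively.

The $i$th derivatives of the level-$j$ terms in $W$ and (4.3) are $O(a^j\rho^{-ij})$. By interpolation, their $C^r$ norms are $O((a\rho^{-r})^j)$. Hence $g\in C^r$ by (4.1), and
$$l_g\le C\big(\eta+(a\rho^{-2})^J\big).$$
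For small $\eta$ and large $J$, we have $l_g\le1$ and (3.1) holds.

### 4.2 The run from the origin

**Lemma 4.2** *For sufficiently small $\eta$ and then sufficiently large $J$, the following holds. If $b=b(\sigma)$ satisfies*
$$\sigma_j(b-b_j)\ge a^j/j^2\quad\text{for all }j\ge J,\tag{4.4}$$
*then the run from the origin is bounded and the cluster set of $\lambda^k$ is $[0,\eta]$.*

*Proof* For $|y|\le1$, $g$ is affine in $y$; call its slope $g_1(x)$. Write $\zeta^k=\zeta(t_k)$, $D_k=D(t_k)$ and
$$Z_k=\sqrt{\tau\beta}\,(y^k-b)+\mathrm i\big(\lambda^k-g_1(x^k)\big)\in\mathbb C .$$
Call $[j-\frac18,j+\frac18]$ *window $j$*. We prove by induction that
$$0\le\Delta t_k\le1.2D_k/\tau,\qquad\|\Delta\xi^k\|\le K_1D_k,\qquad|Z_k|\le K_2D_k,\tag{4.5}$$
and
$$\begin{cases}\operatorname{dist}(\xi^k,S_j)\le\kappa\rho^j&\text{if $t_k$ is in window }j,\\ \|\xi^k-c_{j+1}\|\le\kappa\rho^{j+1}&\text{if $t_k$ is between windows $j$ and }j+1.\end{cases}\tag{4.6}$$
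The constants are chosen in the order $K_1,K_2,\eta,J$. At $k=0$ we have $\xi^0=c_J$, $g_1(x^0)=0$ and $|b|\le2a^J\le2D_0$. So both statements hold if $K_2\ge2\sqrt{\tau\beta}$. Assume them up to index $k$.

*Step 1: the gradient.* Levels of equal parity are equal or differ by at least 2. By (4.6), (4.2) and Lemma 4.1, the first derivatives of $g$ at $(x^k,y^k)$ are therefore those of
$$\begin{cases}h(t)-\phi(t)a^j\rho^j(y-b_j)(w-w^3/3)&\text{in window }j,\\ h(t)+\eta\mu(t)(y-b_{j+1})&\text{between windows $j$ and }j+1.\end{cases}\tag{4.7}$$
In window $j$ we have $D_k=a^{2t_k}\asymp a^{2j}$, so $|y^k-b|\le CK_2a^{2j}$. For large $J$, (4.4) then gives
$$a^j/(2j^2)\le\sigma_j(y^k-b_j)\le3a^j.\tag{4.8}$$
Thus in a window $|\partial_tg+D_k|\le C\rho^jD_k$ and $\|\nabla_\xi g\|\le CD_k$.

Between windows, $\nabla_\xi g=0$. Where $\mu'\ne0$ we have $D_k\ge a^{j+1}$, and so $|\partial_tg+D_k|\le C\eta(1+K_2)D_k$. For small $\eta$ and large $J$, we obtain in all cases
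$$|\partial_tg+D_k|\le0.1D_k,\qquad\|\nabla_\xi g\|\le CD_k,\tag{4.9}$$
with $C$ independent of $K_1,K_2$.

*Step 2: the bounds (4.5).* The $x$-step projects $z^k-\nabla_xg/\tau$ onto $\Gamma\times\mathbb R^{d-1}$. The projection is unique, and
$$\Delta t_{k+1}=-\theta_k\Delta t_k-\partial_tg/\tau+O(D_k^2),\qquad\Delta\xi^{k+1}=-\theta_k\Delta\xi^k-\nabla_\xi g/\tau .$$
Since $0\le\theta_k<\frac12$, for large $J$ we get
$$0.2D_k/\tau\le\Delta t_{k+1}\le1.15D_k/\tau,\qquad\|\Delta\xi^{k+1}\|\le(K_1/2+C)D_k.\tag{4.10}$$
Also $|D'|\le Ca^J$ on $[t_0,\infty)$, so $D_{k+1}/D_k=1+O(a^J)$. The first two bounds of (4.5) follow at $k+1$ if $K_1$ and $J$ are large.

The equations
$$\lambda^{k+1}=g_1(x^{k+1})+\tau\Delta y^{k+1}=\lambda^k-\beta(y^{k+1}-b)$$
are equivalent to
$$\big(1+\mathrm i\sqrt{\beta/\tau}\big)Z_{k+1}=Z_k-\mathrm i\big(g_1(x^{k+1})-g_1(x^k)\big).\tag{4.11}$$
Since $l_g\le1$, their solution satisfies
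$$|Z_{k+1}|\le(1+\beta/\tau)^{-1/2}\big(K_2+C(1+K_1)\big)D_k\le K_2D_{k+1}$$
for large $K_2$ and $J$. It has $|y^{k+1}|<1$, so it is a stationary point of the $y$-subproblem of either algorithm. Both subproblems are strongly convex, so it is the actual update. This proves (4.5) at $k+1$.

*Step 3: the position (4.6).* By (4.7), in window $j$ the gradient acts only on the $e_j$-coordinate of $\xi$, and between windows it acts on none. A coordinate on which it does not act is replaced by a convex combination of its last two values.

We claim that on leaving window $j$, the last two values of the $e_j$-coordinate are within $\rho^{2j}$ of that of $c_{j+1}$. They then remain so until window $j+d-1$.

By the claim for earlier windows, or because the coordinate has not yet moved, the last two values of $w$ on entering window $j$ lie in $[-\frac12,\frac12]$ for large $J$. Put $\delta_k=1-\sigma_jw_k$. Inside the window,
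$$\delta_{k+1}=\big(1-\theta_k-\gamma_k(2-\delta_k)\big)\delta_k+\theta_k\delta_{k-1},\qquad\gamma_k=\frac{\phi(t_k)a^j\sigma_j(y^k-b_j)}{\tau\rho^j}.$$
By (4.8), $0\le\gamma_k\le\frac14$ for large $J$. Hence $\delta_k$ stays in $[0,\frac32]$, and
$$\delta_{k+1}\le(1-\gamma_k/2)\max\{\delta_k,\delta_{k-1}\}.$$
By (4.5), crossing $|t-j|\le\frac1{16}$ takes at least $ca^{-2j}$ consecutive steps. On each of them, $\gamma_k\ge ca^{2j}\rho^{-j}j^{-2}$. On leaving the window, the last two values of $\delta_k$ are therefore at most
$$\tfrac32\exp(-c\rho^{-j}j^{-2})\le\rho^j$$
for large $J$. This proves the claim.

In window $j$ we have $\sigma_jw\in[-\frac12,1]$. It follows that the distances in (4.6) are at most $\sqrt d\,\rho^{2(j-d)}$, which is below $\kappa\rho^{j+1}$ for large $J$. The induction is complete.

*Step 4: the multipliers.* The run is bounded by (4.5) and (4.6). Since $D$ is positive and continuous, (4.10) gives $t_k\to\infty$. Hence $D_k\to0$ and $\Delta t_k\to0$. By (4.5) and (4.7),
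$$\lambda^k=\eta\mu(t_k)+o(1),$$
and this sequence has cluster set $[0,\eta]$. □

*Proof of Theorem 4.1* For $m=1$, let $E$ consist of the numbers $b(\sigma)$ satisfying (4.4). Lemma 4.2 gives (I).

If $r<d-1$, take $a=\frac12$ and $2^{-1/r}<\rho<2^{-1/(d-1)}$. For independent fair signs, $b(\sigma)$ is uniform on an interval and $2^j\sigma_j(b-b_j)$ is uniform on $[0,2]$. So (4.4) fails with probability at most $\sum_{j\ge J}1/(2j^2)<1$, and $E$ has positive measure.

If $r\ge d-1$, take any $a<2^{-r/(d-1)}$ and a $\rho$ satisfying (4.1). Since
$$\sigma_j(b-b_j)\ge a^j(1-2a)/(1-a),$$
every $\sigma$ satisfies (4.4) for large $J$. Thus $E$ is a self-similar Cantor set of dimension $\log2/\log(1/a)$, which tends to $(d-1)/r$ as $a\uparrow2^{-r/(d-1)}$.

For $m>1$, let $g$ be independent of $y_2,\dots,y_m$. These coordinates and their multipliers obey (4.11) with $g_1=0$, so they converge. The set $E\times\mathbb R^{m-1}$ has the required properties. □

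**Corollary 4.1** *Let $d\ge5$, $m\ge1$ and $r>2$. Over all data with these dimensions that satisfy Assumption A and have $g\in C^r$,*
$$\sup\dim\mathcal E=\min\Big\{m,\ m-1+\frac{d-1}r\Big\}.$$
*The set $\mathcal E$ is always null if $r>d-1$, and it can have positive measure if $r<d-1$.*

*Proof* If $r\ge d-1$, then $2(d+1-r)\le4\le d-1$, so $\alpha(d,r)=(d-1)/r$. Combine Theorems 3.1 and 4.1. □

## 5 Conclusion

For bounded runs under Assumption A, sufficient smoothness of the mixed term makes the multipliers converge for almost every right-hand side, with no KŁ hypothesis. For $d\ge5$ and $r>2$, we determined the critical smoothness and the worst-case dimension of the exceptional set. For definable data and generic right-hand sides, the multiplier errors are summable even when the primal errors are not.

The dimension formula also follows for $d\in\{3,4\}$ when $r\ge(d+3)/2$. We have not determined it in all cases with $d\le4$, nor decided whether $\mathcal E$ must be null at $r=d-1$.
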